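# Universality and worst-case correlation of synchronized step couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronized step coupling (SYNCE) drives the coarse and fine random walk Metropolis chains of a multilevel estimator with the same random numbers. We ask what correlation this guarantees. In every dimension $d\ge2$, every joint law with finite second moments is approximated, in Wasserstein distance, by the invariant laws of SYNCE for some pair of smooth posteriors with Gaussian tails. One pair serves for all tunings whose proposal condition number and acceptance rates obey bounds fixed in advance. In particular, the correlation can be arbitrarily close to $-1$ for two posteriors with equal means, equal covariances and a density ratio uniformly close to $1$. For $d\ge6$ this survives resynchronization by an independent proposal, when its density is bounded and its weight is bounded away from $1$, again in advance. A mixing assumption restores a guarantee. In the small-step limit, for whitened posteriors with Poincaré constant at most $K$, every linear output has correlation at least $2/K-1$. This is the best dimension-free bound for every $K\ge1$.

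**Keywords:** Markov chain Monte Carlo, multilevel Monte Carlo, common random numbers, synchronous coupling, homogenization

## 1. Introduction

Bayesian inverse problems require expectations under posteriors that are expensive to evaluate. Multilevel Markov chain Monte Carlo lowers the cost by estimating differences between successive model fidelities, each with a pair of coupled chains. If both outputs have variance $V$, their difference has variance $2V(1-\mathrm{Corr})$. The value of a coupling therefore rests on the correlation it produces.

Earlier couplings offer both chains the same candidate point, and need the posteriors to overlap [2, 3]. Muchandimath and Gorodetsky [1], building on Pinto and Neal [4], offer both chains the same *increment*. They call this SYNCE, and add covariance adaptation and resynchronization to obtain SYNCE-AR. They list high correlation for arbitrary pairs of posteriors among its advantages [1, Section 4.3]. Their theory concerns convergence to a joint invariant law, however, and the evidence that this law is highly correlated is numerical.

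Common random numbers come with guarantees when the updates are monotone, as in Glasserman and Yao [6] and Sixta and Rosenthal [7], or contractive, as in Jasra, Law and Xu [8]. Metropolis updates are generally neither. Wright and Ramsay [5] observed negative correlation in simulations of an inventory model. For two Metropolis chains with the same target, Neal [9] observed that common increments bring the chains ever closer in one dimension. Papp and Sherlock [10] showed that, for a standard Gaussian target in the high-dimensional limit, the correlation settles strictly between $0$ and $1$. Work on synchronization by noise [11, 12] likewise treats copies of one system. Nüsken and Pavliotis [13] fix the targets and vary the coupling of the noise.

We fix the common noise and vary the targets. To our knowledge, the set of joint laws obtainable in this way has not been determined before. Our contributions are as follows.

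1. For $d\ge2$, SYNCE approximates every joint law with finite second moments, uniformly over a prescribed range of tunings (Theorem 3.1). For $d\ge6$ the result includes resynchronization by bounded independent proposals.
2. SYNCE can be almost perfectly antithetic on almost identical posteriors (Corollary 3.2). It then nearly doubles the variance given by independent chains.
3. For Langevin diffusions with common noise, the same universality holds exactly when $d\ge2$ (Theorem 3.3).
4. For these diffusions and whitened posteriors with Poincaré constant at most $K$, the worst correlation of a linear output, over all dimensions, is exactly $2/K-1$ (Theorem 3.4).

## 2. Background

### 2.1. Posteriors

We consider two levels $\ell\in\{0,1\}$ with smooth positive densities $\pi_\ell$ on $\mathbb R^d$. A density is a *regular posterior* if it is proportional to $\exp(-|x|^2/2-\Psi(x))$, where $\Psi$ and each of its derivatives are bounded. It arises from a standard Gaussian prior, the datum $0$, unit Gaussian noise and the smooth forward model $\sqrt{2(\Psi+\text{const})}$. It satisfies Assumption 4.1 of [1].

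We write $W_2$ for the quadratic Wasserstein distance, $e$ for the first coordinate vector and $\mathbb T=\mathbb R/\mathbb Z$.

### 2.2. SYNCE kernels

Draw $\eta\sim\mathcal N(0,C)$ and $u\sim\mathcal U(0,1)$. The SYNCE kernel $P$ moves chain $\ell$ from $x_\ell$ to $x_\ell+\lambda_\ell\eta$ if
$$u\le \pi_\ell(x_\ell+\lambda_\ell\eta)/\pi_\ell(x_\ell),$$
and otherwise leaves it in place. Let $\alpha_\ell$ be the stationary acceptance rate of chain $\ell$.

Baseline SYNCE has $\lambda_0=\lambda_1$. The adaptation in [1] learns each posterior's covariance and tunes $\lambda_\ell$ to a common acceptance rate. When the posteriors have the same covariance, its equilibrium is the kernel above, with $C$ that covariance and $\alpha_0=\alpha_1$.

Resynchronization uses $P^\omega=(1-\omega)P+\omega P^*$. Here $P^*$ proposes one point from a continuous positive density $q$ to both chains and applies the independence Metropolis–Hastings rule.

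Each coordinate of these kernels is an irreducible chain, so every invariant law has marginals $\pi_0,\pi_1$. Invariant laws exist by the Feller property and tightness. We do not assume uniqueness.

### 2.3. The small-step limit

The *synchronous Langevin pair* is
$$dX_\ell=\tfrac12\nabla\log\pi_\ell(X_\ell)\,dt+dW,\qquad \ell=0,1, \tag{1}$$
with one Brownian motion $W$. Each coordinate is nonexplosive and reversible, with unique invariant law $\pi_\ell$. Let $\mathcal L$ be the generator of the pair.

For $C=I$ and $\lambda_0=\lambda_1=\lambda\to0$, Taylor expansion gives $\lambda^{-2}(Pf-f)\to\mathcal Lf$ uniformly for $f\in C_c^\infty$. Any limit point $\Lambda$ of invariant laws of $P$ thus satisfies $\int\mathcal Lf\,d\Lambda=0$. By Echeverría's theorem [16, Theorem 4.9.17], this implies that $\Lambda$ is invariant for (1). The marginals are fixed, so correlations converge as well.

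## 3. Theoretical analysis

### 3.1. Universality

Fix $\varepsilon\in(0,1/2)$.

**Assumption 3.1 (tuning).**

- (A.1) The condition number of $C$ is at most $1/\varepsilon$.
- (A.2) $\alpha_0,\alpha_1\in[\varepsilon,1-\varepsilon]$.
- (A.3) Either $\lambda_0=\lambda_1$ or $\alpha_0=\alpha_1$.

As $\lambda_\ell$ grows, $\alpha_\ell$ passes continuously from $1$ to $0$. Hence every $C$ in (A.1) and every common rate in (A.2) can be realized.

**Theorem 3.1 (universality of SYNCE).** *Let $d\ge2$, let $m\ge0$ be an integer, and let $\Gamma$ be a law on $\mathbb R^d\times\mathbb R^d$ with finite second moments. There are regular posteriors $\pi_0,\pi_1$ with the following properties.*

*(a) For every $P$ satisfying Assumption 3.1, every invariant law $\Lambda$ of $P$ has $W_2(\Lambda,\Gamma)\le\varepsilon$.*

*(b) If $d\ge6$, the same holds for every invariant law of $P^\omega$, whenever $\omega\le1-\varepsilon$ and $q\le1/\varepsilon$.*

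*(c) If $\Gamma$ has equal marginals, then $\pi_0$ and $\pi_1$ have the same mean and covariance, and $\|\log(\pi_1/\pi_0)\|_{C^m}\le\varepsilon$.*

*Proof.* Section 4 constructs a discrete law $\Gamma_n$ with $W_2(\Gamma_n,\Gamma)<\varepsilon/2$, and posteriors that depend on a width $w$ and satisfy (c). Suppose (a) or (b) fails along a sequence $w\to0$. By Lemmas A.5 and A.4, a subsequence of the offending laws converges in $W_2$ to a law covered by Lemma A.3. That law is within $\varepsilon/2$ of $\Gamma_n$, a contradiction. ∎

**Corollary 3.2 (antithetic SYNCE).** *Let $d\ge2$ and $\varepsilon\le1/4$. There are regular posteriors with equal means, equal covariances and $|\log(\pi_1/\pi_0)|\le\varepsilon$ such that every invariant law in (a), and in (b) if $d\ge6$, satisfies*
$$\mathrm{Corr}(v\cdot X_0,\,v\cdot X_1)\le-1+2\varepsilon^2\qquad\text{for all }v\neq0 .$$

*Proof.* Let $\Gamma$ be the law of $(\xi,-\xi)$ with $\xi\sim\mathcal N(0,I)$. Then $\mathbb E|X_0+X_1|^2\le2\varepsilon^2$. For unit $v$, the outputs have a common standard deviation $\sigma\in[1-\varepsilon,1+\varepsilon]$, and $2\sigma^2(1+\mathrm{Corr})\le2\varepsilon^2$. ∎

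**Remark 1.** The common covariance in this example satisfies (A.1), and the Gaussian proposal fitted to it has density at most $1$. For $d\ge6$ the corollary therefore covers SYNCE-AR with that independent proposal and the adaptation frozen at equilibrium. A maximal coupling of the same posteriors has correlation $1-O(\varepsilon)$. Resynchronization by delayed acceptance is not covered.

**Theorem 3.3 (dimension threshold).** *For $d\ge2$ and $\Gamma,m$ as in Theorem 3.1, there are regular posteriors satisfying (c) for which every invariant law of (1) is within $\varepsilon$ of $\Gamma$ in $W_2$. For $d=1$ and any regular posteriors, every invariant law of (1) has $\mathrm{Cov}(f_0(X_0),f_1(X_1))\ge0$ for all bounded continuous nondecreasing $f_0,f_1$.*

*Proof.* For $d\ge2$, use the densities $\mu_\ell$ of Section 4.3. Invariant laws of (1) satisfy the hypothesis of Lemma A.4 with $D=I$, and we conclude as before.

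The case $d=1$ is the classical monotonicity argument [6]. The drifts are Lipschitz, so fine Euler schemes are nondecreasing in every Brownian increment. Harris's inequality and passage to the limit give
$$\mathbb E[f_0(X_0)f_1(X_1)]\ge\int T^0_tf_0(x_0)\,T^1_tf_1(x_1)\,d\Lambda,$$
where $T^\ell_t$ are the marginal semigroups. Let $t\to\infty$. ∎

### 3.2. The sharp guarantee under a Poincaré inequality

The posteriors above lie along long thin curves and mix slowly. We now assume a bound on mixing. With a common scale, covariance adaptation amounts to running baseline SYNCE on the whitened posteriors. Accordingly, let $\mathcal P_d(K)$ be the set of smooth positive densities $\pi$ on $\mathbb R^d$ with mean $0$, covariance $I$ and
$$\mathrm{Var}_\pi f\le K\int|\nabla f|^2d\pi\qquad\text{for all smooth }f\in L^2(\pi).$$
Necessarily $K\ge1$, and the standard Gaussian has $K=1$.

**Theorem 3.4 (worst-case correlation).** *Let $K\ge1$.*

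*(a) For $\pi_0,\pi_1\in\mathcal P_d(K)$, every invariant law of (1) satisfies*
$$\mathrm{Corr}(v\cdot X_0,\,v\cdot X_1)\ge\frac2K-1\qquad\text{for all }v\ne0.$$

*(b) For every $\varepsilon>0$ and all large $d$, there are $\pi_0,\pi_1\in\mathcal P_d(K)$ for which every invariant law of (1) has $\mathrm{Corr}(e\cdot X_0,e\cdot X_1)\le 2/K-1+\varepsilon$.*

The proof is in Appendix B.

**Remark 2.** By Section 2.3, both parts apply to SYNCE in the limit of small steps. In that limit, nonnegative correlation of linear outputs is guaranteed in all dimensions exactly when $K\le2$. Correlation near $-1$ requires a large Poincaré constant, but negative correlation already occurs for every $K>2$.

## 4. Construction of the posteriors

Each posterior lies near a closed curve. The curve consists of short parallel segments, which carry almost all the mass, joined by connecting arcs. A rapidly oscillating density makes the segments so slow to cross that the arcs have almost no effect. Both chains then behave like one diffusion on a circle, wherever the segments are placed. A small bump on one segment of each curve aligns the two copies of this diffusion. The placement of the segments therefore dictates the joint law.

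By the *symmetric case* we mean that $\Gamma$ has equal marginals. A *von Mises density* on $\mathbb T$ is one proportional to $\exp(b\cos2\pi y)$ with $b>0$.

### 4.1. Points and curves

Choose $n\ge2$ and points $z_{\ell,i}$, $i\in\mathbb Z/n$, distinct for each fixed $\ell$, such that
$$\Gamma_n=\frac1n\sum_i\delta_{(z_{0,i},z_{1,i})}\quad\text{satisfies}\quad W_2(\Gamma_n,\Gamma)<\varepsilon/2 .$$
In the symmetric case we can arrange that $z_{1,i}=z_{0,i+1}$. Apply the same fine finite quantizer to both coordinates, and mix in a little of the product of the marginals. The result is the law of two consecutive states of a stationary irreducible finite chain. By the ergodic theorem, the consecutive pairs of a long path, closed into a cycle, have nearly this law. A small perturbation makes the points distinct.

Next choose a smooth embedded closed curve $\mathcal C_\ell$ that visits the $z_{\ell,i}$ in cyclic order and, near each, is a straight line traversed in direction $e$. To obtain it, start with a closed curve containing a segment in direction $e$, and mark $n$ points on that segment. Since $d\ge2$, the marks can be moved smoothly to the $z_{\ell,i}$ without collisions. Extend their velocities to a compactly supported vector field that is constant in space near each mark. Its flow is a translation near each mark, so it carries the initial curve to a suitable $\mathcal C_\ell$. In the symmetric case take $\mathcal C_1=\mathcal C_0$.

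Fix $a<\varepsilon/4$ such that, for each $\ell$, the balls $B(z_{\ell,i},a)$ are disjoint and meet $\mathcal C_\ell$ exactly in their diameters parallel to $e$.

### 4.2. Densities on the curves

Take $\varphi_0\in C_c^\infty(B(0,a/32))$ with $\varphi_0(0)=1$, and form the third difference
$$\varphi(x)=\sum_{j=0}^3(-1)^j\binom3j\varphi_0(x-jae/16).$$
It is supported in $B(0,a/4)$. Fix $\beta>0$ so small that $1+\beta\varphi>0$ and $\|\log(1+\beta\varphi)\|_{C^m}\le\varepsilon/2$. Then
$$p(s)=1+\beta\varphi(anse),\qquad|s|\le\tfrac12,$$
is a smooth positive density on $\mathbb T$. It has no nonzero period, because $p-1$ is nonzero and supported in an arc of length at most $1/4$.

For $\theta\in(0,1/8)$ let $I_{i,\theta}=\{s:|ns-i|\le\frac12-\theta\}$ and $I_\theta=\bigcup_iI_{i,\theta}$. Choose diffeomorphisms $\gamma_\ell:\mathbb T\to\mathcal C_\ell$ with
$$\gamma_\ell(s)=z_{\ell,i}+a(ns-i)e\quad\text{on }I_{i,\theta}.$$
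In the symmetric case take $\gamma_1(s)=\gamma_0(s+1/n)$. Write $\gamma(s_0,s_1)=(\gamma_0(s_0),\gamma_1(s_1))$.

Let $c:\mathbb T\to[0,1]$ be smooth and $1/n$-periodic, equal to $1$ on $I_{2\theta}$ and to $0$ outside $I_\theta$. For a von Mises density $h$ and a multiple $N$ of $16n$, put
$$\rho(s,y)=1-c(s)+c(s)h(y),\qquad\rho_N(s)=\rho(s,Ns),$$
and let $p_N$ be the density proportional to $p\rho_N$.

Finally, fix a von Mises density $g$ with $(\int\sqrt g)^2<\varepsilon$, and set $\kappa=1/(\varepsilon\min g)$. Lemma A.3 selects $\theta$, $h$ and $N$, in this order, for this $\kappa$.

### 4.3. The posteriors

Let $r_{\mathcal C_\ell}(x)$ be the distance from $x$ to $\mathcal C_\ell$. Using partitions of unity, choose smooth functions $\Phi_\ell$ and $V_\ell^*$ as follows.

- $\Phi_\ell$ is positive off $\mathcal C_\ell$ and constant outside a compact set. It equals $r_{\mathcal C_\ell}^2/2$ near $\mathcal C_\ell$ and on the balls $B(z_{\ell,i},a/4)$.
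- $V^*_\ell$ equals $|x|^2/2$ outside a compact set and depends only on $e\cdot x$ on each of these balls. It satisfies $\exp(-V_\ell^*(\gamma_\ell))\,|\gamma_\ell'|=\rho_N$.

In the symmetric case use the same functions at both levels, which is possible because $\rho_N$ is $1/n$-periodic. For $w\in(0,1)$ define
$$U_\ell=V_\ell^*-\log\big(1+\beta\varphi(\cdot-z_{\ell,0})\big)+\frac{\Phi_\ell}{w^2},\qquad\delta=\frac{a}{16\lceil w^{-9/4}\rceil},$$
$$\mu_\ell\propto \exp(-U_\ell),\qquad\pi_\ell(x)\propto\mu_\ell(x)\,g(e\cdot x/\delta).$$
All four densities are regular posteriors. The factor $g$ will force tuned steps to have size of order $\delta$. By Laplace's method, as $w\to0$, $\mu_\ell$ converges weakly to $(\gamma_\ell)_\#p_N$, and for every $j<\infty$,
$$\|r_{\mathcal C_\ell}\|_{L^j(\mu_\ell)}=O(w),\qquad\|\nabla U_\ell\|_{L^j(\mu_\ell)}=O(w^{-1}),\qquad\|\nabla^2U_\ell\|_\infty=O(w^{-2}). \tag{2}$$
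These bounds also hold under $\pi_\ell$, since $\pi_\ell/\mu_\ell\le\max g/\min g$.

To verify (c), let $\pi^*$ be the common density obtained with $\beta=0$. On $B(z_{\ell,0},a/4)$ it agrees with a function invariant under translation by $ae/16$. Third differences annihilate quadratics, so $\int Q\,\varphi(\cdot-z_{\ell,0})\,d\pi^*=0$ for every polynomial $Q$ of degree at most $2$. Hence $\pi_\ell=(1+\beta\varphi(\cdot-z_{\ell,0}))\pi^*$ exactly, with the mean and covariance of $\pi^*$. The choice of $\beta$ gives the $C^m$ bound. The same argument applies to $\mu_\ell$.

## 5. Conclusions

For $d\ge2$, smoothness, light tails, matched moments, nearly complete overlap and tuned acceptance rates together give no nontrivial lower bound on the stationary correlation of SYNCE. For small steps, a Poincaré inequality gives one for linear outputs of the whitened posteriors, and $2/K-1$ is its best dimension-free form.

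Our results concern one pair of levels and fixed tuning parameters. We leave open tuned Metropolis chains in dimension one, resynchronization in dimensions $2$ to $5$, and the worst case among log-concave posteriors.

## Appendix A. Lemmas for Theorems 3.1 and 3.3

A law $\Lambda$ is *stationary* for an operator $\mathcal A$ on a torus if $\int\mathcal AF\,d\Lambda=0$ for all smooth $F$. Let $\mathrm{diag}(p)$ be the law of $(s,s)$ with $s\sim p$. For $t\in\mathbb T$, let $|t|$ be its distance to $0$.

We use one elementary fact repeatedly. For a smooth positive density $p$ and a smooth positive $k$, the operator $f\mapsto(pkf')'/p$ on $\mathbb T$ maps onto the smooth functions of zero $p$-mean. Its only stationary law is therefore $p$.

The first lemma is an instance of synchronization by noise (compare [11]). The second is a version on the circle of Neal's observation [9]. We prove the forms that we need.

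**Lemma A.1 (locking of diffusions).** *Let $p$ be a smooth positive density on $\mathbb T$ with no nonzero period. The only stationary law of*
$$\mathcal A_p=\tfrac12(\partial_0+\partial_1)^2+\tfrac12\sum_\ell(\log p)'(s_\ell)\,\partial_\ell$$
*is $\mathrm{diag}(p)$.*

*Proof.* Let $\Lambda$ be stationary, and let $u$ be a diffeomorphism of $\mathbb T$ with $u'\propto1/p$. Put $\Delta=u(s_1)-u(s_0)\in\mathbb T$ and $H=u'(s_1)-u'(s_0)$. Then $\mathcal A_p[\phi(\Delta)]=\frac12\phi''(\Delta)H^2$. The image of the measure $H^2\Lambda$ under $\Delta$ is thus a multiple of Lebesgue measure. Since $|H|=O(|\Delta|)$, this image integrates $|t|^{-2}$, so the multiple is zero. Hence $H=0$ almost surely.

Next, $\mathcal A_p(H^2)=2H\mathcal A_pH+(u''(s_1)-u''(s_0))^2$. Therefore $(\log p)'=-u''/u'$ takes the same value at $s_0$ and $s_1$ almost surely. With $v=s_1-s_0$, it follows that
$$\mathcal A_p[\phi(v)f(s_0)]=\phi(v)\,\frac{(pf')'}{2p}(s_0)\qquad\text{almost surely}.$$
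So, given $v$, the law of $s_0$ is $p$. As $p(s_0+v)=p(s_0)$ almost surely, $v$ is a period of $p$. Thus $v=0$. ∎

**Lemma A.2 (locking of Metropolis chains).** *Let two Metropolis chains on $\mathbb T$ with the von Mises target $g$ share the increment $t\sim\mathcal N(0,r^2)$, $r>0$, and the uniform variable. Their only joint invariant law is $\mathrm{diag}(g)$.*

*Proof.* Let $\Lambda$ be invariant, $v=y_1-y_0$ and $\mathrm{acc}(y,t)=1\wedge g(y+t)/g(y)$. The difference $v$ can change only when the two decisions differ, which has probability $O(|v|)$. By invariance, the laws of $v$ before and after the step, restricted to that event, are equal.

The steps in which only chain $0$ accepts contribute the continuous density
$$\phi(v')=\int q_r(v-v')\,\big[\mathrm{acc}(y_0,v-v')-\mathrm{acc}(y_1,v-v')\big]^+\,d\Lambda,$$
where $q_r>0$ is the wrapped Gaussian density. Hence $\phi(v')\,dv'\le O(|v'|)\,\Lambda(v\in dv')$, and $\phi(v')/|v'|$ is integrable. This forces $\phi(0)=0$. Therefore $\mathrm{acc}(y_0,v)\le\mathrm{acc}(y_1,v)$ on the support of $\Lambda$.

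Both chains accept any increment with probability at least $\min g/\max g$, so the support is invariant under common shifts. Shift a support point to $(-v,0)$. Then $1=\mathrm{acc}(-v,v)\le\mathrm{acc}(0,v)$. Since $0$ is the unique maximizer of $g$, we get $v=0$. ∎

For a positive definite matrix $D$, put $\sigma_\ell=D^{-1/2}\gamma_\ell'/|D^{-1/2}\gamma'_\ell|^2$ and
$$\mathcal G_DF=\sum_\ell\frac{\partial_\ell\big(p_N(s_\ell)|\sigma_\ell(s_\ell)|^2\partial_\ell F\big)}{2p_N(s_\ell)}+\sigma_0(s_0)\cdot\sigma_1(s_1)\,\partial_0\partial_1F .$$

**Lemma A.3 (slow segments).** *One can choose $\theta,h,N$ such that $W_2(\gamma_\#\Lambda,\Gamma_n)<\varepsilon/2$ whenever $\Lambda$ is stationary for $\mathcal G_D$ and $D$ has condition number at most $\kappa$.*

*Proof.* Fix $\theta_0<1/8$ with $3\theta_0\operatorname{diam}(\mathcal C_0\times\mathcal C_1)^2<\varepsilon^2/8$. Let $J_i$ be the interior of $I_{i,\theta_0}$. The set
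$$\mathcal O=\{\Lambda:\Lambda(J_i\times J_i)>(1-3\theta_0)/n\ \text{ for all }i\}$$
is weakly open and contains $\mathrm{diag}(p)$. If $\theta\le\theta_0$ and $\Lambda\in\mathcal O$, then $W_2(\gamma_\#\Lambda,\Gamma_n)^2\le a^2/2+\varepsilon^2/8<\varepsilon^2/4$. It suffices to place all stationary laws in $\mathcal O$.

*Choice of $h$.* Fix $\theta$. On $I_\theta$, both $\sigma_0$ and $\sigma_1$ equal the same constant vector. Rescaling $D$ rescales $\mathcal G_D$, so we may take this vector to have length $1$. Then $D$ ranges over a compact set. Choose $h$ such that $\mathcal R_*=\int1/h$ bounds $|\sigma_\ell|^{-2}$ everywhere, for all these $D$. Put $\mathcal R(s)=\int dy/\rho(s,y)$. By convexity $\mathcal R\le\mathcal R_*$, and $\mathcal R=1$ outside $I_\theta$. Hence
$$\mathcal R/|\sigma_\ell|^2\le\mathcal R_*\ \text{ on }\mathbb T,\quad\text{with equality on }I_{2\theta}. \tag{3}$$
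In particular, $\mathcal R_\ell=\int\mathcal R/|\sigma_\ell|^2$ lies in $[(1-4\theta)\mathcal R_*,\mathcal R_*]$.

*Fast variables.* Take stationary laws along any sequence $N\to\infty$, with $D$ allowed to vary. Pass to a subsequence on which $D$ and the law of $(s,y)=(s,Ns)\in\mathbb T^2\times\mathbb T^2$ converge. Let $\Lambda$ be the limit law of $s$. Its marginals are $p$, the weak limit of $p_N$.

Apply $N^{-2}\mathcal G_D$ to $\phi(s)\psi(Ns)$ and pass to the limit. This shows that, given $s$, the law of $y$ is stationary for
$$\sum_\ell\frac{|\sigma_\ell|^2}{2\rho_\ell}\,\partial_{y_\ell}\big(\rho_\ell\,\partial_{y_\ell}\,\cdot\,\big)+\sigma_0\cdot\sigma_1\,\partial_{y_0}\partial_{y_1},\qquad\rho_\ell=\rho(s_\ell,y_\ell).$$
So $y_\ell$ has conditional density $\rho(s_\ell,\cdot)$. For $s\in I_{2\theta}^2$ the operator is $\mathcal A_h$, and Lemma A.1 gives $y_0=y_1$.

*Slow variables.* Let $t_\ell$ be the diffeomorphism of $\mathbb T$ with $t_\ell(0)=0$ and $t_\ell'=1/(\mathcal R_{\ell,N}\,\rho_N|\sigma_\ell|^2)$, where $\mathcal R_{\ell,N}$ is the normalizing constant. Then $\mathcal R_{\ell,N}\to\mathcal R_\ell$, and $t_\ell$ converges uniformly to a map $\bar t_\ell$. By (3), $\bar t_\ell(s)=s+O(\theta)$. With subscripts on $F$ denoting derivatives,
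$$\mathcal G_D[F(t_0,t_1)]=\frac12\sum_{j,\ell}t_j't_\ell'\,\sigma_j\cdot\sigma_\ell\,F_{j\ell}+\frac12\sum_\ell\frac{(\log p)'(s_\ell)}{\mathcal R_{\ell,N}\,\rho_N(s_\ell)}F_\ell .$$
Multiply by $2\mathcal R_*$, integrate, pass to the limit and average over $y$. Since $\mathbb E[\rho_\ell^{-1}\mid s]=1$ and $\mathbb E[\rho_\ell^{-2}\mid s]=\mathcal R(s_\ell)$, we obtain
$$\int\Big[\sum_{j,\ell}A_{j\ell}(s)F_{j\ell}(\bar t)+\sum_\ell\frac{\mathcal R_*}{\mathcal R_\ell}(\log p)'(s_\ell)F_\ell(\bar t)\Big]d\Lambda=0 .$$
Here $A$ is positive semidefinite, and $A_{\ell\ell}=\mathcal R_*\mathcal R/(\mathcal R_\ell^2|\sigma_\ell|^2)\le4$ by (3). On $I_{2\theta}^2$, where $y_0=y_1$, every entry is $A_{j\ell}=\mathcal R_*^2/(\mathcal R_j\mathcal R_\ell)=1+O(\theta)$. The complement of $I^2_{2\theta}$ has mass $O(\theta)$. Therefore
$$\Big|\int\mathcal A_pF\,d\Lambda\Big|=O(\theta)\,\|F\|_{C^3}, \tag{4}$$
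with a constant that depends only on $p$.

By compactness and Lemma A.1, for small $\theta$ every law satisfying (4) lies in $\mathcal O$. Fix such a $\theta$ and its $h$. The complement of $\mathcal O$ is compact, so for large $N$ all stationary laws lie in $\mathcal O$. ∎

From now on only $w$ varies in the construction. The next lemma is a stationary version of the classical limit for a diffusion forced onto a manifold [15].

**Lemma A.4 (thin tubes).** *Along a sequence $w\to0$, let $\Lambda_w$ have marginals bounded by a constant times $\mu_\ell$, and let symmetric matrices $D_0^w,D_1^w$ converge to a positive definite $D$. Suppose that*
$$\int\Big[\sum_{j,\ell}D:\nabla_j\nabla_\ell f_w-\sum_\ell\nabla U_\ell\cdot D^w_\ell\nabla_\ell f_w\Big]d\Lambda_w\to0 \tag{5}$$
*whenever the $f_w$ converge in $C^3$ and are supported in a fixed compact set. Then a subsequence of $\Lambda_w$ converges in $W_2$ to $\gamma_\#\Lambda$, with $\Lambda$ stationary for $\mathcal G_D$.*

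*Proof.* By (2), a subsequence converges in $W_2$ to a law $\gamma_\#\Lambda$ on $\mathcal C_0\times\mathcal C_1$.

Fix a level. The normal bundle of $\mathcal C_\ell$ is orientable, hence trivial. So there are tubular coordinates $x=\gamma_\ell(s)+E(s)\xi$, with $E$ an orthonormal normal frame and $\Phi_\ell=|\xi|^2/2$. The vector field $\mathcal V=\nabla\Phi_\ell\cdot D\nabla$ satisfies $\mathcal Vs=O(|\xi|)$ and $\mathcal V\xi=E^TDE\,\xi+O(|\xi|^2)$. If $H(s,\xi)$ is a homogeneous polynomial of degree $j\ge1$ in $\xi$, then
$$\mathcal VH=(E^TDE\,\xi)\cdot\nabla_\xi H+O(|\xi|^{j+1}).$$
The leading operator is invertible on such polynomials, because its eigenvalues are sums of eigenvalues of $E^TDE$. We can thus choose $H_1,H_2$ of degrees $1,2$ in turn so that $\hat s_\ell=s+H_1+H_2$ satisfies $\mathcal V\hat s_\ell=O(|\xi|^3)$. They depend smoothly on $s$ and $D$.

On the curve, $D\nabla\hat s_\ell$ is then tangent, and $\nabla\hat s_\ell\cdot\gamma_\ell'=1$. It follows that $D^{1/2}\nabla\hat s_\ell=\sigma_\ell$ there.

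Apply (5) to $F(\hat s_0,\hat s_1)$ times a product of cutoffs equal to $1$ near the curves, building $\hat s_\ell$ from $D^w_\ell$. The terms containing $\Phi_\ell/w^2$ are $O(r_{\mathcal C_\ell}^3/w^2)$ and contribute $O(w)$. The remaining terms converge uniformly. Thus
$$\int\Big[\sum_{j,\ell}\sigma_j\cdot\sigma_\ell\,F_{j\ell}+\sum_\ell b_\ell(s_\ell)F_\ell\Big]d\Lambda=0$$
for smooth functions $b_\ell$ that do not depend on $F$.

To identify $b_\ell$, extend two functions $F,\tilde F$ on $\mathbb T$ to $f,\tilde f$ on $\mathbb R^d$ in the same way. Integration by parts gives
$$\int\tilde f\,(D:\nabla^2f-\nabla U_\ell\cdot D\nabla f)\,d\mu_\ell=-\int\nabla\tilde f\cdot D\nabla f\,d\mu_\ell .$$
In the limit, $\int\tilde F(|\sigma_\ell|^2F''+b_\ell F')p_N=-\int|\sigma_\ell|^2\tilde F'F'p_N$. Hence $b_\ell=(p_N|\sigma_\ell|^2)'/p_N$, and the operator above is $2\mathcal G_D$. ∎

The last lemma uses the corrector method of periodic homogenization [14].

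**Lemma A.5 (tuned Metropolis chains).** *Along a sequence $w\to0$, let $\Lambda_w$ be invariant for a kernel as in Theorem 3.1(a) or (b). Then a subsequence satisfies the hypotheses of Lemma A.4, with $D$ of condition number at most $\kappa$.*

*Proof.* Recall that $\delta\asymp w^{9/4}$.

*Step 1: resynchronization is negligible.* We claim that
$$\|\Lambda_wP-\Lambda_w\|_{TV}=o(\delta^2). \tag{6}$$
In case (a) the left side is zero. In case (b), $\Lambda_wP-\Lambda_w=\frac\omega{1-\omega}(\Lambda_w-\Lambda_wP^*)$. For any set $T$, the probability that $P^*$ moves chain $\ell$ is
$$\iint\min\{\pi_\ell(x)q(x'),\pi_\ell(x')q(x)\}\,dx\,dx'\le q(T)+\pi_\ell(T^c).$$
Take $T=\{r_{\mathcal C_\ell}\le w^{0.95}\}$. Since $d\ge6$, $q(T)=O(w^{4.75})$. By (2), $\pi_\ell(T^c)$ decays faster than any power of $w$. This proves (6).

*Step 2: the step size.* Write $\lambda_\ell\eta=\delta\zeta_\ell$, where $\zeta_\ell=r_\ell Z$, $Z\sim\mathcal N(0,S)$ and $S=C/C_{11}$. By (A.1), we may assume that $S$ converges to a positive definite matrix and that each $r_\ell$ converges in $[0,\infty]$.

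Let $X\sim\Lambda_w$. When treating one level we drop its index, and set
$$y=e\cdot X_\ell/\delta\bmod1,\qquad y^+=y+e\cdot\zeta,$$
$$G=\log\frac{g(y^+)}{g(y)},\qquad\tau=U(X_\ell+\delta\zeta)-U(X_\ell).$$
The acceptance indicator is $B=\mathbf 1\{u\le \exp(G-\tau)\}$. We compare it with $B^\circ=\mathbf 1\{u\le \exp G\}$. Given $X$ and $Z$, they differ with probability at most $|\tau|$.

For bounded $\psi$ on $\mathbb T$, integration by parts gives $|\int\psi(y)\,d\mu-\int\psi|\le2\delta\|\psi\|_{L^1}\int|\nabla U|\,d\mu$. So $y$ has density $1+O(\delta/w)$ under $\mu$, and $(1+O(\delta/w))g$ under $\pi$.

If $r_\ell\to\infty$, use $\min(\mu g,\mu^+g^+)\le\frac12(\mu+\mu^+)\sqrt{gg^+}$, where $+$ marks values at the proposal. This gives $\limsup\alpha_\ell\le(\int\sqrt g)^2<\varepsilon$, contrary to (A.2). Thus $r_\ell$ is bounded, and by (2),
$$\tau=\delta\,\zeta\cdot\nabla U+O(\delta^2|\zeta|^2/w^2),\qquad\|\tau\|_{L^j}=O(\delta/w)\quad(j<\infty). \tag{7}$$
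If $r_\ell\to r$, it follows that $\alpha_\ell\to\bar\alpha(r)=\mathbb E\,k(r\,e\cdot Z)$, where $k(t)=\int\min\{g(y),g(y+t)\}dy$.

The function $k$ is an integral of autocorrelations of the sets $\{g>\text{const}\}$. Its Fourier coefficients $\hat k_j$ are therefore nonnegative. As $k$ is not constant, $\bar\alpha(r)=\sum_j\hat k_j\exp(-2\pi^2j^2r^2)$ decreases strictly from $\bar\alpha(0)=1$. By (A.2) and (A.3), $r_0$ and $r_1$ have a common limit $r\in(0,\infty)$.

*Step 3: the phases lock.* Pass to a subsequence on which the law of $(X,y_0,y_1)$ converges. Apply (6) to $\phi(X)\psi(y_0,y_1)$, with $\phi$ bounded Lipschitz and $\psi$ continuous. In one step $X$ moves by $O(\delta|Z|)$, and $\mathbb P(B\ne B^\circ)\to0$. In the limit, the law of $(y_0,y_1)$ given $X$ is therefore invariant for the kernel of Lemma A.2. So it is $\mathrm{diag}(g)$, independently of $X$.

*Step 4: the corrector.* Let $P^\circ$ be the Metropolis kernel on $\mathbb T$ with target $g$ and increment $e\cdot\zeta$. It satisfies a uniform Doeblin condition. Hence $(I-P^\circ)^{-1}=\sum_j(P^\circ)^j$ converges uniformly on continuous functions of zero $g$-mean.

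The measure $\nu=\min\{g(y),g(y^+)\}\,dy\,\mathbb P(d\zeta)$ is invariant under the reversal $(y,\zeta)\mapsto(y^+,-\zeta)$. Thus $\mathbb E[B^\circ\zeta\mid y]$ has zero $g$-mean, and we may define
$$\chi=(I-P^\circ)^{-1}\mathbb E[B^\circ\zeta\mid y=\cdot\,],\qquad M=\zeta+\chi(y^+)-\chi(y),\qquad D^w_\ell=\int MM^Td\nu .$$
Then $\mathbb E[B^\circ M\mid X]=0$. The function $\chi$ is bounded and jointly continuous in $(y,r_\ell,S)$. So $D_0^w$ and $D_1^w$ have a common limit $D$.

In $L^2(\nu)$, $M$ is orthogonal to functions of $y$. Reversal changes its sign, so it is also orthogonal to functions of $y^+$. Hence $D^w_\ell=\int M\zeta^Td\nu$ and $D_\ell^w\preceq\int\zeta\zeta^Td\nu\preceq r_\ell^2S$. Since $\int M\,dy=\zeta$, Jensen's inequality gives $D^w_\ell\succeq(\min g)\,r_\ell^2S$. So $D$ is positive definite, with condition number at most $\kappa$.

Put $J(y)=\mathbb E[M\zeta^T\exp(G)\mathbf 1\{G<0\}\mid y]$. Reversal preserves $M\zeta^T$ and changes the sign of $G$, and $\nu(G=0)=0$. Therefore
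$$\int Jg\,dy=\tfrac12D^w_\ell. \tag{8}$$

*Step 5: two error estimates.* For real $G,\tau$,
$$\big|1\wedge \exp(G-\tau)-1\wedge \exp G+\tau \exp(G)\mathbf 1\{G<0\}\big|\le\tau^2+2|\tau|\mathbf 1\{|G|\le|\tau|\}.$$
The last term is at most $2|\tau|^{1.9}|G|^{-0.9}$. With $t=e\cdot\zeta$, $|G|$ is proportional to $|\sin\pi t\,\sin\pi(2y+t)|$. Since $y$ and $t\bmod 1$ are independent with bounded densities, $\mathbb E|G|^{-0.95}=O(1)$. Both $(\delta/w)^{1.9}$ and $\delta^2/w^2$ are $o(\delta)$. Hölder's inequality and (7) now give
$$\delta^{-1}\mathbb E[BM\mid X]=-J(y)\nabla U+o(1)\quad\text{in }L^1. \tag{9}$$

Next let $\psi$ be an entry of $J-\frac12D_\ell^w$. By (8), $\hat\psi=(I-P^\circ)^{-1}\psi$ is defined and uniformly bounded. Apply (6) to $\phi(X)\hat\psi(y)$, with $\phi$ bounded Lipschitz. Freezing $\phi$ during the step costs $O(\delta\operatorname{Lip}\phi)$, and replacing $B$ by $B^\circ$ costs $O(\mathbb E|\phi(X)\tau|)$. What remains is $-\mathbb E[\phi(X)\psi(y)]$. Hence
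$$\mathbb E[\phi(X)\psi(y)]=O\Big(\delta\operatorname{Lip}\phi+\frac\delta w\|\phi(X)\|_{L^2}+\delta^2\|\phi\|_\infty\Big). \tag{10}$$
If $\phi$ is an entry of $\nabla_\ell f_w\otimes\nabla U_\ell$, the right side is $O(\delta/w^2)=o(1)$ by (2).

*Step 6: conclusion.* The corrected state $\tilde X_\ell=X_\ell+\delta\chi_\ell(y_\ell)$ has increment $\delta B_\ell M_\ell$. By (6) and Taylor's formula,
$$o(1)=\frac1\delta\sum_\ell\mathbb E\big[\nabla_\ell f_w(\tilde X)\cdot B_\ell M_\ell\big]+\frac12\sum_{j,\ell}\mathbb E\big[B_jB_\ell\,M_jM_\ell^T:\nabla_j\nabla_\ell f_w(\tilde X)\big].$$
In the first sum, use (9), replace $\tilde X$ by $X$ at cost $O(\delta/w)$, and use (10). The result is $-\frac12\sum_\ell\mathbb E[\nabla_\ell f_w\cdot D_\ell^w\nabla U_\ell]+o(1)$.

In the second sum, replace $B$ by $B^\circ$ and $\tilde X$ by $X$ at cost $o(1)$. The matrices $\mathbb E[B_j^\circ B_\ell^\circ M_jM_\ell^T\mid y_0,y_1]$ converge uniformly to continuous functions, each with mean $D$ under $\mathrm{diag}(g)$. By Step 3 the result is $\frac12\sum_{j,\ell}\mathbb E[D:\nabla_j\nabla_\ell f_w]+o(1)$. This proves (5). ∎

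## Appendix B. Proof of Theorem 3.4

### B.1. The lower bound

Let $|v|=1$, $Q(x)=v\cdot x$ and $\lambda_*=1/(2K)$. Run (1) from an invariant law. Both outputs will be compared with the single Gaussian process
$$Z_t=\int_0^t\exp(-\lambda_*(t-s))\,v\cdot dW_s,\qquad\mathbb EZ_t^2\le K .$$
Fix a level, with process $X_t$ and self-adjoint generator $L$. The function $f=(\lambda_*-L)^{-1}Q$ is smooth by elliptic regularity, and $f,\nabla f,Lf\in L^2(\pi)$. By the Poincaré inequality, the spectral measure $\nu_Q$ of $Q$ for $-L$ is a probability measure on $[\lambda_*,\infty)$. Hence
$$\int v\cdot\nabla f\,d\pi=2\langle Q,-Lf\rangle=\int\frac{2\lambda}{\lambda+\lambda_*}\,\nu_Q(d\lambda)\ge1 .$$
Itô's formula gives
$$\mathbb E[f(X_T)Z_T]=-\int_0^T\mathbb E[Q(X_t)Z_t]\,dt+T\int v\cdot\nabla f\,d\pi .$$
The stochastic integrals have mean zero because $f,\nabla f\in L^2(\pi)$ and $\sup_{t\le T}|Z_t|\in L^2$. The left side is bounded in $T$. Add the identities for the two levels, divide by $T$ and let $T\to\infty$. The Cauchy–Schwarz inequality gives
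$$2\le\sqrt K\,\|Q(X_0)+Q(X_1)\|_{L^2}=\sqrt{K(2+2\,\mathrm{Corr})},$$
where the subscripts again denote levels. This proves (a).

### B.2. Sharpness: two opposite funnels

For $K=1$ take standard Gaussians. Otherwise fix $v\in(0,K-1)$ and $\varsigma\in(0,1)$, and let $k=d-1\to\infty$. The first coordinate will control the radius of the other $k$, in opposite directions at the two levels.

*The densities.* For large $k$ there is a smooth $H$ on $(0,\infty)$ with $H''\ge1/v$ and
$$H(R)=\frac{(R-\sqrt k)^2}{2v}\ \text{ for }R\ge1,\qquad H(R)=-(k-1)\log R+\text{const}\ \text{ for }R\le\tfrac12 .$$
Indeed, the prescribed increase of $H'$ over $[\frac12,1]$ exceeds $1/(2v)$. Let $R$ have density proportional to $\exp(-H)$. As $H$ dominates its quadratic branch, $\mathbb P(R\le1)$ is exponentially small in $k$. So is $\mathbb E[R^{-2};R\le1]$, by the explicit form near $0$. In particular $\sqrt k/R\to1$ in $L^2$. Rescale $R$ by a factor $1+o(1)$ so that $\mathbb ER^2=k$. This changes the constants above by factors $1+o(1)$, and we keep the notation.

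Let $\vartheta$ be smooth and $1$-Lipschitz, constant near $0$, with $\vartheta'=1$ on $[1,\infty)$ and $\mathbb E\vartheta(R)=0$. Take $G\sim\mathcal N(0,1)$ and $\Omega$ uniform on the unit sphere of $\mathbb R^k$, with $R,G,\Omega$ independent. Let $\pi_0$ and $\pi_1$ be the laws of $(z,R\Omega)$ for the two signs in
$$z=\pm b\,\vartheta(R)+\varsigma G,\qquad b^2=(1-\varsigma^2)/\mathrm{Var}\,\vartheta(R).$$
Their densities are proportional to $R^{1-k}\exp(-H_\pm)$, where $H_\pm=H(R)+(z\mp b\vartheta(R))^2/(2\varsigma^2)$. They are smooth and positive, with mean $0$ and covariance $I$.

*The Poincaré constant.* By strong log-concavity, $(R/\sqrt v,G)$ has Poincaré constant at most $1$ [18]. The map to $(z,R)$ has squared Lipschitz constant at most $K'=v+b^2v+\varsigma^2=1+v+o(1)$. Following Bobkov's argument for radial measures [17], condition on $\Omega$ and use the spectral gap $k-1$ of the sphere. With the Cauchy–Schwarz inequality this gives
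$$\mathrm{Var}f\le K'\,\mathbb E|\nabla_{z,R}f|^2+\frac{\mathbb ER^2}{k-1}\,\mathbb E\big[R^{-2}|\nabla_\Omega f|^2\big].$$
The Poincaré constant is thus at most $\max\{K',k/(k-1)\}$, which is below $K$ for large $k$.

*The directions align.* Run (1) from any invariant law, and write $W=(W^1,W')$. The radii never vanish, and Itô's formula gives, at each level,
$$dz=-\tfrac12\partial_zH_\pm\,dt+dW^1,\qquad dR=-\tfrac12\partial_RH_\pm\,dt+\Omega\cdot dW',$$
$$d\Omega=\frac{I-\Omega\Omega^T}{R}\,dW'-\frac{k-1}{2R^2}\,\Omega\,dt .$$
The drift of $c=\Omega_0\cdot\Omega_1$ has mean zero, that is,
$$\mathbb E\Big[\frac{k-2+c^2}{R_0R_1}-\frac{k-1}2\big(R_0^{-2}+R_1^{-2}\big)c\Big]=0 .$$
Since $\sqrt k/R_\ell\to1$ in $L^2$, we get $\mathbb Ec\to1$, uniformly over invariant laws.

*The correlation.* Put $Y=(z,R-\mathbb ER)$. Outside the exponentially unlikely region near $R=0$, the function $H_\pm$ is quadratic. Inside that region $|H'|=O(k/R)$. Hence
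$$\nabla H_\pm=\Sigma_\pm^{-1}Y+o(1)\ \text{ in }L^2,\qquad\Sigma_\pm=\begin{pmatrix}1&\pm\sqrt{v(1-\varsigma^2)}\\ \pm\sqrt{v(1-\varsigma^2)}&v\end{pmatrix}.$$
Stationarity of $A=\mathbb E[Y_0Y_1^T]$ gives
$$\tfrac12(\Sigma_+^{-1}A+A\Sigma_-^{-1})=\mathrm{diag}(1,\mathbb Ec)+o(1)\to I .$$
Let $(\lambda_i,u_i^\pm)$ be orthonormal eigenpairs of $\Sigma_\pm$. Solving this linear equation yields
$$A\to\sum_{i,j}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}\,(u_i^+\cdot u_j^-)\,u_i^+(u_j^-)^T .$$
As $\varsigma\to0$, one eigenvalue tends to $0$. The other tends to $1+v$, with eigenvector tending to $(1,\pm\sqrt v)/\sqrt{1+v}$. The limiting value of $A_{11}=\mathrm{Corr}(z_0,z_1)$ therefore tends to
$$\frac{1-v}{1+v}=\frac2{1+v}-1 .$$
Choosing $v$ close to $K-1$, then $\varsigma$ small and then $k$ large proves (b). ∎
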